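\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}

\begin{document}

\title{Compression tests for linear congruential generators and the
completeness of the spectral test.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any efficient test that detects the leading bits of a linear congruential
generator, in particular any test based on data compression, is shown to yield
an efficient quantum algorithm that finds a short vector in the lattice of the
spectral test. Under a mild condition on the multiplier, the test also yields
a classical code that compresses the output, taken with logarithmically more
bits per state, to the length of the seed. Both results are unconditional and
hold for each individual generator. It follows, under a standard lattice
assumption, that some linear congruential generators are rejected by the
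Kolmogorov complexity test and by no efficient test.
\end{abstract}

\section{Introduction.}

Ryabko, Astola and Gammerman \cite{RAG} showed that every data compressor gives
a test of randomness with a guaranteed level of significance. They tried an
archiver on four linear congruential generators (LCG), keeping one byte of each
state, and its verdicts agreed with the reputations of the generators. Their
theorems do not explain this agreement. The ideal form of their test, based on
Kolmogorov complexity, rejects every LCG as soon as the output is longer than
the parameters and the seed. So the question raised by the experiment is which
generators an \emph{efficient} compressor, or any efficient test, can detect.

The quality of an LCG is traditionally judged by the spectral test of Coveyou
and MacPherson \cite{CM}, which looks for a short integer relation between
successive states. Knuth \cite[\S3.3.4]{K} regards it as the most powerful test
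known, on the empirical ground that all generators known to be bad fail it. We
prove a computational form of this rule: whatever defect an efficient test has
noticed, a short relation can be extracted from the test in quantum polynomial
time. We also prove, by a classical reduction, that a compressor which saves a
few bits can be turned into one which recovers the seed, given logarithmically
more bits of each state.

Earlier work on LCG is of two kinds. Discrepancy estimates (see \cite{N}) show
that the output is nearly uniform when no short relation exists. They bound
all tests, efficient or not, and so give nothing once the output is much longer
than the seed. Attacks recover the seed when sufficiently many bits of each
state are shown, see \cite{Bo,FHKLS,St,WD}. They do not limit what other
methods might do. We know of no earlier proof that the leading bits of an LCG
are pseudorandom under a standard assumption.

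The closest results belong to lattice cryptography. Short dual vectors give
distinguishers \cite{AR}. In the other direction, Regev \cite{R} showed that a
\emph{decoder} for a lattice gives short dual vectors by a quantum algorithm,
see also \cite{SSTX}. The known reductions from decoding to
\emph{distinguishing} \cite{R,MM,PRS} need a test that works for a random
matrix, or for random ring elements, and they rely on this randomness. An LCG
has the single fixed vector of coefficients $(1,a,a^2,\ldots)$. Our main step
is a reduction that works for one arbitrary fixed lattice.

Several ingredients are borrowed. The acceptance probability of a test is used
to locate a hidden point in \cite{PRS}, decoding by the gradient of a periodic
function appears in \cite{DRS}, and rounding is compared with noise in
\cite{BPR}. Discarding a long last Gram--Schmidt vector is a device from
polynomial factorization \cite{LLL,vH}. The quantum step is Regev's and is used
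without change.

Section 2 fixes the notation. Sections 3 and 4 state the results on the
spectral test and on compression, and Section 5 applies them to particular
generators. The proofs are collected in the Appendix.

\section{Definitions and Preliminaries.}

Let $A_b=\{0,\ldots,2^b-1\}$, and let $U$ be the source of independent
equiprobable letters from $A_b$. Logarithms are binary. A code $\varphi$ maps
the words of each length to a prefix-free set of binary words, and
$|\varphi(x)|$ is the length of a codeword. The test $\Gamma_{\alpha,\varphi}$
of \cite{RAG} rejects the hypothesis $U$ on $x\in A_b^n$ if
$$nb-|\varphi(x)|>\log(1/\alpha).$$
By the Kraft inequality its Type I error is at most $\alpha$. The same holds
with the prefix Kolmogorov complexity $K(x)$ in place of $|\varphi(x)|$.

An LCG with modulus $M$, multiplier $a$ and increment $c$ has the states and
the $b$-bit output
$$X_{t+1}=(aX_t+c)\bmod M,\qquad x_t=\lfloor 2^bX_t/M\rfloor\in A_b .$$
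A test $T$ is any procedure, possibly randomized, that accepts or rejects a
word from $A_b^n$. Its \emph{advantage} against the generator is
$$\Pr\{T\mbox{ rejects }x_0\ldots x_{n-1}\}-\Pr\{T\mbox{ rejects a word generated by }U\},$$
where the seed $X_0$ is uniform on $\{0,\ldots,M-1\}$. For example, if
$\Gamma_{\alpha,\varphi}$ rejects the output for a fraction
$\alpha+\varepsilon$ of the seeds, its advantage is at least $\varepsilon$. We
always take $1/\varepsilon$ to be a positive integer.

We identify $v=(v_0,\ldots,v_{n-1})$ with the polynomial $v(z)=\sum v_iz^i$ and
write $\|v\|$ for its Euclidean norm. The \emph{relations} of the generator are
the elements of the lattice
$$\Lambda_0=\{v\in\Z^n:\ v(a)\equiv0\pmod M\}.$$
The spectral test in dimension $n$ looks for a short nonzero relation. If
$n>\log M$, the pigeonhole principle gives one with coefficients $0,\pm1$. So
in high dimension short relations always exist, and the issue is whether they
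can be found.

Our algorithms are given $a,c,M,n,b,\varepsilon$ and may call $T$. They are
called \emph{efficient} if their time, with each call counted as one step, is
polynomial in $n$, $b$, $1/\varepsilon$ and $\log M$. Put
\begin{equation}\label{W}
W=2^{b+18}\,b\,n^5\varepsilon^{-3}.
\end{equation}

\section{Completeness of the Spectral Test.}

The idea is to add Gaussian noise to the states and to widen it in every
direction in which the test hardly notices the change. The advantage survives,
so the noise cannot come to fill the whole space, and the process must stop.
When it stops, the test is sensitive in all directions that remain, and its
probability of rejection can be used as a measuring instrument.

\medskip
\textbf{Theorem 1.} {\it Consider an arbitrary LCG.

i) There is an efficient quantum algorithm which, given a classical or quantum
test with advantage at least $\varepsilon$ on $A_b^n$, finds with probability
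at least $2/3$ a relation $v\in\Lambda_0$ with $0<\|v\|\le W$.

ii) Conversely, from any nonzero $v\in\Lambda_0$ one can construct a
polynomial-time code $\psi$ such that, for every seed and every $t\ge n$,
$$|\psi(x_0\ldots x_{t-1})|\le 1+nb+(t-n)\lceil\log(2\|v\|_1)\rceil .$$
In particular, if $\|v\|_1\le2^{b-2}$, then $\Gamma_{\alpha,\psi}$ rejects the
output for all $t>n+1+\log(1/\alpha)$.}

\medskip
Part ii) is the familiar direction, written in terms of codes. The two parts
together determine how many leading bits of each state can be shown without
detection in quantum polynomial time. Up to an additive term
$O(\log(2nb/\varepsilon))$, this number is the logarithm of the length of the
shortest relation that can be found in such time.

\medskip
\textbf{Remark.} The proof of i) uses only that the vector of scaled states is
uniform on a coset of a known finite subgroup of $\R^n/\Z^n$, with $\Lambda_0$
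the annihilator of that subgroup. Hence i) also holds for multiple recursive,
matrix and combined linear generators with a uniform initial state. More
generally, let $Z$ be any fixed matrix modulo $q$ and let $s$ be uniform. A test
that detects the leading bits of $Zs$ gives a vector $v$ with
$v^{\top}Z\equiv0\pmod q$ and $0<\|v\|\le W$, for this same matrix.

\section{From Testing to Optimal Compression.}

The next result involves no quantum computation. Suppose that
\begin{equation}\label{ord}
\gcd(a,M)=1,\qquad \gcd(a^j-1,M)=1\quad\mbox{for }1\le j\le2n^2 .
\end{equation}
For a prime $M$ this excludes at most $4n^4$ multipliers. Put
$$b'=\lceil\log W\rceil,\qquad N=C_1n^3(n+\lceil\log M\rceil),$$
where $C_1$ is a sufficiently large absolute integer constant.

\medskip
\textbf{Theorem 2.} {\it Let (\ref{ord}) hold, and let a classical test $T$
have advantage at least $\varepsilon$ on $A_b^n$.

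i) There is an efficient classical randomized algorithm which, for every seed,
finds $X_0$ from the first $N$ letters of the $b'$-bit output. Its error
probability can be made $2^{-k}$ at a cost polynomial in $k$.

ii) There is an efficient code $\psi$ over $A_{b'}$ such that, for every seed
and every $t\ge N$, the first $t$ letters of the $b'$-bit output have a
codeword of length $\lceil\log M\rceil+1$.}

\medskip
In ii) the running time is also polynomial in $t$. The code is obtained by
fixing the random bits of the algorithm, and almost every choice works.

\medskip
\textbf{Comment.} The $M$ output words are distinct, so all but a fraction
$2^{-j}$ of them have Kolmogorov complexity at least $\log M-j$, even given the
parameters. Thus an archiver that barely rejects the $b$-bit output gives an
efficient code that attains the Kolmogorov complexity of the $b'$-bit output.
Read in the other direction, the theorem says that if the seed is hard to
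recover from $b'$ bits per state, then $b$ bits per state are pseudorandom.

\section{Examples.}

The two generators rejected in \cite{RAG} have the relations $z-23$ and
$z^2-6z+9$. By Theorem 1 ii) their leading bytes can be coded with 6 and 5 bits
per byte. The two accepted generators have $M=2^{32}$. Each of them therefore
has a nonzero relation of degree at most 32 with coefficients $0,\pm1$, and a
code with 7 bits per byte, which the archiver did not find. For moduli of this
size relations can be found by direct search and the bound (\ref{W}) is of no
use. The content of Theorems 1 i) and 2 is asymptotic.

Consider, then, a family of generators indexed by $\lambda$. The parameters
$(a,c,M)$ are random, and $n$, $b$, $\log M$ are bounded by a polynomial in
$\lambda$. A quantity is negligible if it is $\lambda^{-\omega(1)}$. The family
is \emph{pseudorandom} if every quantum polynomial-time test has negligible
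mean advantage, even when it is told the parameters. In that case no
polynomial-time code $\varphi$ makes $\Gamma_{\alpha,\varphi}$ reject with
probability noticeably above $\alpha$.

For a concrete family, let $d=\lambda$ be a power of two and let $q$ be a prime
with $\log q=\Theta(\log^2d)$. Let $g(z)$ be a uniformly random polynomial of
degree less than $d$ with coefficients in $\{0,\ldots,q-1\}$. We use the
following form of the Ring-SIS assumption.

\medskip
\textbf{Assumption.} {\it For each fixed $\delta>0$, every quantum
polynomial-time algorithm, given $g$, has negligible probability of finding a
nonzero pair $s_0,s_1\in\Z[z]/(z^d+1)$ with coefficients at most $q^{1-\delta}$
in absolute value and $s_0+gs_1\equiv0\pmod q$.}

\medskip
By \cite{LM} (see also \cite{PR}), it holds if shortest vectors in ideals of
$\Z[z]/(z^d+1)$ are hard, in the worst case, for quantum algorithms to
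approximate within a factor $2^{O(\log^2d)}$. For a fixed integer $\ell\ge3$ put
\begin{equation}\label{fam}
M=q^{\ell d}-g(q),\quad a=q,\quad c=0,\quad n=(2\ell-1)d,\quad
b=\lfloor(1-1/\ell)\log q\rfloor .
\end{equation}

\textbf{Theorem 3.} {\it

i) A family of LCG is pseudorandom provided that, for each constant $C$, every
quantum polynomial-time algorithm has negligible probability of finding
$v\in\Lambda_0$ with $0<\|v\|\le2^b\lambda^C$.

ii) Under the Assumption, the family (\ref{fam}) is pseudorandom. On the other
hand, for any $\delta>0$, if $\ell$ and then $d$ are large enough, every output
word satisfies $K(x_0\ldots x_{n-1})\le(1/2+\delta)\,nb$.}

\medskip
\textbf{Comment.} Part i) applies to the setting of the experiments in
\cite{RAG}: one byte per state and a long output. Take a random $\lambda$-bit
prime $M$, a random $a$, $b=8$, and any polynomial $n$. The hypothesis then says
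that it is hard to find a polynomial with small coefficients that vanishes at
$a$ modulo $M$. This is the integer case of the vanishing SIS problem of
\cite{CLM}. We do not derive it from a worst-case assumption. Part ii) does
rest on one, but its output is less than twice as long as the seed. Its proof
uses a division argument from \cite{L}, and the family is related to the
middle-product problem of \cite{RSSS}.

\section{Appendix.}

We use LLL reduction \cite{LLL}, the polynomial-time Hermite and Smith normal
forms, and Babai's algorithm \cite{Ba}, which approximates the closest vector of
a lattice of rank $m$ within a factor $2^{m/2}$. The dual $L^*$ of a lattice $L$
is taken in the span of $L$. Two further known results are needed.

\medskip
\textbf{Lemma 1} (\cite[Lemma 3.14]{R}). {\it Let $L$ have rank $m$, and let
all nonzero vectors of $L^*$ be longer than $2r$. Suppose that an oracle
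returns the closest vector of $L^*$ for every point of the span within distance
$r$ of $L^*$. Then a quantum polynomial-time algorithm samples, up to
statistical distance $2^{-\Omega(m)}$, the distribution on $L$ proportional to
$\exp(-\pi\|l\|^2/s^2)$, where $s=\sqrt m/(\sqrt2\,r)$.}

\medskip
The Mahler measure of $\mu(z)=\mu_e\prod_{i=1}^e(z-\omega_i)$ is
$\mathcal M(\mu)=|\mu_e|\prod\max(1,|\omega_i|)$. It is multiplicative, and
$\mathcal M(\mu)\le\|\mu\|$ by Landau's inequality.

\medskip
\textbf{Lemma 2} (a weak form of \cite{BM}). {\it There is $c_0>0$ with the
following property. If $\mu\in\Z[z]$, $1\le\deg\mu\le n$, $\mu(0)\ne0$, and
$\mu$ is not, up to sign, a product of cyclotomic polynomials, then
$\log\mathcal M(\mu)\ge c_0/n^2$.}

\medskip
Now we turn to the main step. Put
$$\sigma=\frac{\varepsilon}{n2^{b+2}},\quad R=\frac{8n}{\varepsilon},\quad
B=n\Big\lceil\log\frac{2^nR}{\sigma}\Big\rceil,\quad
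\eta=\frac{\varepsilon}{300nB},\quad r=\frac{\eta}{20}.$$
Since $B\le n(n+b+6+2\log(n/\varepsilon))\le10n^2b/\varepsilon$, we have
\begin{equation}\label{rs}
1/\sigma\le n/(r\sigma)=24000\cdot2^bn^3B/\varepsilon^2\le W .
\end{equation}
Modulo 1, the variable $X_i/M$ is uniform on a translate of the grid with
spacing $1/M_i$, where $M_i=M/\gcd(a^i,M)$.

\medskip
\textbf{Lemma 3.} {\it Let $T$ have advantage at least $\varepsilon$, and let
$M_i\ge1/\sigma$ for all $i<n$. An efficient randomized algorithm finds a
nonzero sublattice $\Lambda\subset\Lambda_0$ and a rational $n\times n$ matrix
$S$ with $\|S^{-1}\|\le1/\sigma$, for which the lattice $L=S^{\top}\Lambda$ and
its span $V$ have the following properties.

a) All nonzero vectors of $L^*$ are longer than $2r$.

b) An efficient randomized algorithm finds the closest vector of $L^*$ for
every rational $y\in V$ within distance $r$ of $L^*$.

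Both error probabilities can be made $2^{-k}$ at a cost polynomial in $k$. The
time in b) is also polynomial in the length of $y$.}

\medskip
\textit{Proof.} Let $c_i$ be the $i$-th state obtained from the seed 0, so that
$X_{t+i}\equiv a^iX_t+c_i\pmod M$. Put $\theta=(c_0,\ldots,c_{n-1})/M$. For
$w\in\R^n/\Z^n$, let $D(w)$ be the probability that $T$ rejects the word formed
by the $b$ leading bits of the coordinates of $w+\theta$ modulo 1. The mean
$\bar D$ of $D$ over the torus is the Type I error of $T$.

For a lattice $\Lambda\subset\Z^n$, let $h_\Lambda$ be uniform on the compact
group
$$\{h\in\R^n/\Z^n:\ \langle v,h\rangle\in\Z\mbox{ for all }v\in\Lambda\}.$$
It can be sampled using the Smith normal form. Its law is characterized by
\begin{equation}\label{four}
\E\,e^{2\pi i\langle v,h_\Lambda\rangle}=\mathbf 1\{v\in\Lambda\},\qquad v\in\Z^n .
\end{equation}
In particular, $h_{\Lambda_0}$ is distributed as $X_0(1,a,\ldots,a^{n-1})/M$.

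Let $\xi$ be an independent standard Gaussian vector in $\R^n$. To a pair
$(\Lambda,S)$ we attach $L=S^{\top}\Lambda$, its span $V$, the orthogonal
projector $P$ onto $V$, and
$$f(u)=\E\,D(h_\Lambda+S(u+\xi))-\bar D,\qquad G=\nabla^2f(0).$$
If $u'\in L^*+V^\perp$, then $\langle v,Su'\rangle\in\Z$ for all $v\in\Lambda$.
Therefore
\begin{equation}\label{per}
f(u+u')=f(u)\qquad(u'\in L^*+V^\perp).
\end{equation}
Hence $\nabla f$ takes values in $V$, and $G=PGP$.

Differentiate the Gaussian density along unit vectors $p_1,\ldots,p_j$. This
multiplies it by a Hermite polynomial whose mean square is the permanent of the
Gram matrix of the $p_i$, which is at most $j!$. As $0\le D\le1$, we get
\begin{equation}\label{der}
|\partial_{p_1}\cdots\partial_{p_j}f|\le\sqrt{j!}\,.
\end{equation}
The same differentiation gives
$$\nabla f(u)=\E[D(h_\Lambda+S(u+\xi))\,\xi],\qquad
G=\E[D(h_\Lambda+S\xi)(\xi\xi^{\top}-I)].$$
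Thus, by calling $T$ and taking medians of sample means, we can estimate
$\nabla f(u)$ and $G$ with any inverse polynomial accuracy and exponentially
small error probability. Only polynomially many estimates will be made, and we
assume that all of them are accurate. It suffices to generate the continuous
variables to polynomially many bits. Indeed, each coordinate of $S\xi$ will have
variance at least $\sigma^2$, so the truncation changes the word given to $T$
with exponentially small probability.

\smallskip
\emph{The algorithm.} Start with $\Lambda=\Lambda_0$ and $S=\sigma I$.

\begin{enumerate}
\item Compute an LLL-reduced basis $l_1,\ldots,l_m$ of $L$, with Gram--Schmidt
vectors $\tilde l_1,\ldots,\tilde l_m$. If $\|\tilde l_m\|>R$, delete $l_m$ and
the corresponding generator of $\Lambda$, and repeat this step.

\item Compute a rational symmetric $\hat G=P\hat GP$ with
$\|\hat G-G\|\le\eta/10$. If $u^{\top}\hat Gu\le-\eta\|u\|^2$ for all $u\in V$,
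stop.

\item Otherwise the largest eigenvalue of $\hat G$ on $V$ exceeds $-\eta$. By
approximately maximizing the quadratic form on the unit sphere of $V$ and
rounding, find a rational unit vector $p\in\R^n$, with entries of
$O(\log(n/\eta))$ bits, such that $\|Pp\|^2\ge1/2$ and
$p^{\top}\hat Gp\ge-1.9\eta$. Replace $S$ by $S(I+\eta pp^{\top})$ and return to
step 1.
\end{enumerate}

The matrix $I+\eta pp^{\top}$ shortens no vector, so $\|S^{-1}\|\le1/\sigma$
throughout. We follow the value $f(0)$ during the run.

\smallskip
\emph{The initial value.} A shift by $e$ changes the $b$ leading bits of a
point of $\R/\Z$ only if the point lies in one of $2^b$ arcs of length $|e|$.
For the point $X_i/M$ this has probability at most $2^b(|e|+1/M_i)$. So adding
$\sigma\xi$ changes the output word with probability at most
$n2^b\cdot2\sigma=\varepsilon/2$. Thus initially $f(0)\ge\varepsilon/2$.

\smallskip
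\emph{The cost of a deletion.} Let $\Lambda'$ be the new lattice and
$u_0=\tilde l_m/\|\tilde l_m\|^2$. For $v\in\Lambda$, the number
$\langle v,Su_0\rangle$ is the coefficient of $l_m$ in $S^{\top}v$. It is an
integer, and it vanishes exactly when $v\in\Lambda'$. By (\ref{four}), if $\tau$
is independent and uniform on $[0,1]$, then $h_\Lambda+\tau Su_0$ is distributed
as $h_{\Lambda'}$. The new value of $f(0)$ is therefore
$\int_0^1f(\tau u_0)\,d\tau$. By (\ref{der}) it is at least
$f(0)-\|u_0\|\ge f(0)-1/R$. All deletions together cost at most
$n/R=\varepsilon/8$.

\smallskip
\emph{The cost of step 3.} Put $\kappa=2\eta+\eta^2\le3\eta$. The vector
$(I+\eta pp^{\top})\xi$ is distributed as $\xi+\sqrt\kappa\,\zeta p$, where
$\zeta$ is an independent standard Gaussian variable. We have
$p^{\top}Gp\ge-2\eta$. By Taylor's formula and (\ref{der}) with $j=4$, the new
value of $f(0)$ is
$$\E f(\sqrt\kappa\,\zeta p)\ge f(0)+\frac\kappa2\,p^{\top}Gp
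-\frac{\sqrt{24}}{24}\cdot3\kappa^2\ge f(0)-12\eta^2 .$$

\emph{The number of steps.} Step 3 replaces $L$ by $(I+\eta pp^{\top})L$. This
multiplies $\det L$ by
$$\sqrt{1+\kappa\|Pp\|^2}\ge\sqrt{1+\eta}\ge2^{\eta/2}.$$
Whenever step 2 is reached, LLL-reducedness gives
$\|\tilde l_i\|\le2^{(m-i)/2}\|\tilde l_m\|\le2^nR$. Also $\det\Lambda\ge1$,
since $\Lambda\subset\Z^n$. So at these moments
$$\sigma^m\le\det L\le(2^nR)^m .$$
Hence, for each rank $m$, step 3 is performed at most $1+2B/\eta\le3B/\eta$
times. Its total cost over all ranks is at most $36nB\eta<\varepsilon/8$.

It follows that $f(0)\ge\varepsilon/4$ throughout. For $\Lambda=\{0\}$ the
function $f$ is identically zero. So the rank never falls to zero, and the
algorithm stops at step 2 after polynomially many steps. All numbers have
polynomial length. Indeed, $S$ is a product of polynomially many matrices with
short rational entries, and at step 2 the basis of $\Lambda$ consists of integer
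vectors of norm at most $\sqrt n\,2^nR/\sigma$.

\smallskip
\emph{Decoding.} At the end, $\|\hat Gu\|\ge\eta\|u\|$ on $V$. For $u\in V$ with
$\|u\|\le2r=\eta/10$, the bound (\ref{der}) with $j=3$ gives
\begin{equation}\label{lin}
\|\nabla f(u)-\nabla f(0)-\hat Gu\|\le\frac\eta{10}\|u\|+\frac{\sqrt6}2\|u\|^2
\le\frac\eta4\|u\| .
\end{equation}
If such a $u$ belongs to $L^*$, then $\nabla f(u)=\nabla f(0)$ by (\ref{per}),
and (\ref{lin}) forces $u=0$. This proves a).

Let $y=l+u$, where $l\in L^*$, $u\in V$ and $\|u\|\le r$. By (\ref{per}),
$\nabla f(y)=\nabla f(u)$. Estimate $\nabla f(y)-\nabla f(0)$ within $\eta r/4$,
project the estimate onto $V$, and apply the inverse of $\hat G$ on $V$. By
(\ref{lin}) the result $\hat u$ satisfies $\|\hat u-u\|\le r/2$. The point
$$2(y-\hat u)=2l+2(u-\hat u)$$
is again within $r$ of $L^*$, so the procedure can be repeated on it. If
$\hat u_0,\ldots,\hat u_{j-1}$ are the successive results, then
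$\sum_{i<j}2^{-i}\hat u_i$ is within $2^{-j}r$ of $u$. We have
$\|l_i\|\le\sqrt n\,2^nR$, so after polynomially many rounds the integers
$\langle l_i,l\rangle$ are obtained by rounding. They determine $l$. The lemma
is proven.

\medskip
\textit{Proof} of Theorem 1. If $M_i<1/\sigma$ for some $i<n$, then $M_iz^i$ is
a relation of length less than $W$. Otherwise apply Lemma 3. It is enough to
find $l\in L$ with $0<\|l\|\le n/r$. Indeed, $v=(S^{\top})^{-1}l$ then lies in
$\Lambda_0$, and $0<\|v\|\le W$ by (\ref{rs}).

Let $m$ be the rank of $L$. By a), the balls of radius $r$ in $V$ centered at
the points of $L^*$ are disjoint. Each contains a cube of side $2r/\sqrt m$, so
\begin{equation}\label{det}
1/\det L=\det L^*\ge(2r/\sqrt m)^m .
\end{equation}
By Minkowski's theorem, $L$ has a nonzero vector of length at most
$\sqrt m(\det L)^{1/m}\le m/(2r)$. If $m$ is less than a suitable absolute
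constant, we find a shortest vector by enumeration from the reduced basis.

For larger $m$ we apply Lemma 1 with the decoder b) as the oracle. The decoder
has exponentially small error on each admissible input, so it can be used in
superposition \cite{BBBV}. By Poisson summation and (\ref{det}),
$$\sum_{l\in L}e^{-\pi\|l\|^2/s^2}\ge s^m\det L^*\ge2^{m/2}.$$
Thus the distribution in Lemma 1 gives the zero vector probability at most
$2^{-m/2}$. By Banaszczyk's inequality \cite[Lemma 1.5]{Ban}, it gives the
vectors longer than $s\sqrt m$ probability at most $2^{-m}$. Since
$s\sqrt m\le n/r$, the first statement is proven.

For the second statement, write $2^bX_t/M=x_t+\rho_t$ with $0\le\rho_t<1$. Since
$v$ is a relation, for all $t$
$$\sum_iv_ix_{t+i}\equiv2^b\langle v,\theta\rangle-\sum_iv_i\rho_{t+i}\pmod{2^b}.$$
The right side is an integer in a fixed half-open interval of length $\|v\|_1$.
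Let $e=\deg v$ and $\gamma=\gcd(v_e,2^b)$. Given the preceding letters,
$v_ex_{t+e}$ is congruent modulo $2^b$ to one of $\|v\|_1$ known consecutive
integers. At most $\lceil\|v\|_1/\gamma\rceil$ of them are divisible by
$\gamma$, and each of those leaves $\gamma$ values of $x_{t+e}$. So there are at
most $\|v\|_1+\gamma\le2\|v\|_1$ candidates, and they can be indexed in
polynomial time. The code writes a flag bit, the first $n$ letters, and the
indices of the other letters. Words that violate the constraint are written in
full after the opposite flag. If $\|v\|_1\le2^{b-2}$, the code saves at least
$t-n-1$ bits on an output of length $t$. The theorem is proven.

\medskip
For Theorem 2 we need one more lemma. For a polynomial $v$ and a sequence $Y$,
put $(v*Y)_t=\sum_iv_iY_{t+i}$ for those $t$ for which all terms are defined.

\medskip
\textbf{Lemma 4.} {\it Let $v\in\Z[z]$, $\deg v<n$ and $v(0)\ne0$. Let $\chi$ be
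the product of the cyclotomic factors of $v$, with their multiplicities. Let
$Y_0,\ldots,Y_{N'-1}$ be integers with $|Y_t|\le Q$, where $Q\ge1$, and let
$v*Y=0$. If $N'>2n+n^3\log(QN')/c_0$, then $\chi*Y=0$.}

\medskip
\textit{Proof.} We may assume $Y\ne0$. Extend $Y$ by the recurrence $v*Y=0$ to
an infinite rational sequence. The polynomials that annihilate it form an ideal
of $\mathbb Q[z]$. Let $\mu\in\Z[z]$ be a primitive generator and $e=\deg\mu$.
Then $\mu$ divides $v$, $\mu(0)\ne0$ and $1\le e<n$.

Put $J=N'-e+1$, and let $\mathcal L\subset\Z^J$ be generated by
$\mu,z\mu,\ldots,z^{J-e-1}\mu$. The distance from $z^j\mu$ to the real span of
the preceding generators is $\|\mu h\|$ for some monic real polynomial $h$.
Since $\|\mu h\|\ge\mathcal M(\mu h)\ge\mathcal M(\mu)$, we have
$\det\mathcal L\ge\mathcal M(\mu)^{J-e}$.

By Gauss's lemma, $\mathcal L$ contains all integer points of its span. So its
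determinant equals that of the lattice of integer vectors orthogonal to it,
which has rank $e$. The latter contains the $e$ vectors
$(Y_i,\ldots,Y_{i+J-1})$, $0\le i<e$. They are linearly independent. Indeed, a
combination of these shifts of $Y$ that begins with $J\ge e$ zeros vanishes
identically, by the recurrence, and then it is trivial by the minimality of
$\mu$. Hadamard's inequality now gives
$$\mathcal M(\mu)^{J-e}\le(Q\sqrt J)^e .$$
As $J-e\ge N'-2n$, it follows that $\log\mathcal M(\mu)<c_0/n^2$. By Lemma 2,
$\mu$ is up to sign a product of cyclotomic polynomials. Hence it divides
$\chi$, and the lemma is proven.

\medskip
\textit{Proof} of Theorem 2. By (\ref{ord}), $M_i=M$ for all $i$. If
$M<1/\sigma$, then $2^{b'}>M$ and the first letter determines $X_0$. Otherwise
apply Lemma 3, and fix a basis vector $v$ of $\Lambda$. It need not be short.

Let $x'_t$ be the $b'$-bit output. For $0\le t\le N-n$ put
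$$w=(X_t,\ldots,X_{t+n-1})/M-\theta,\qquad
w'=2^{-b'}(x'_t,\ldots,x'_{t+n-1})-\theta .$$
The inner product of $w$ with any relation is an integer, so $PS^{-1}w\in L^*$.
The vector $w'$ is known, and by (\ref{rs})
$$\|PS^{-1}(w-w')\|\le\sqrt n\,2^{-b'}/\sigma\le r .$$
The decoder therefore finds $PS^{-1}w$, and with it
$\langle v,w\rangle=\langle S^{\top}v,PS^{-1}w\rangle$. In this way we learn all
the sums $\sum_iv_iX_{t+i}$ exactly, as integers and not only modulo $M$.

Write $v=z^j\bar v$ with $\bar v(0)\ne0$. Put $N'=N-n+1+\deg\bar v$ and
$\bar X=(X_j,\ldots,X_{j+N'-1})$. We know $\bar v*\bar X$. The integer vectors
$X'$ with $\bar v*X'=\bar v*\bar X$ form a coset of a lattice of rank
$\deg\bar v<n$. This coset can be computed, and it contains the vector $\bar X$
of norm at most $M\sqrt N$. Babai's algorithm finds in it a vector $X'$ with
$\|X'\|\le2^nM\sqrt N$.

The difference $Y=\bar X-X'$ satisfies $\bar v*Y=0$, and its entries are at most
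$Q=2^{n+1}M\sqrt N$ in absolute value. If $C_1$ is large enough, Lemma 4 applies
to $\bar v$ and $Y$, and gives $\chi*\bar X=\chi*X'$. In particular,
\begin{equation}\label{seed}
(\chi*X')_0\equiv a^j\chi(a)X_0+\sum_i\chi_ic_{j+i}\pmod M .
\end{equation}
The $\nu$-th cyclotomic polynomial has degree at least $\sqrt{\nu/2}$ and
divides $z^\nu-1$. So only indices $\nu\le2n^2$ occur in $\chi$. Thus $\chi$ can
be found by trial division, and $a^j\chi(a)$ is invertible modulo $M$ by
(\ref{ord}). Now (\ref{seed}) gives $X_0$. This proves i).

Make the error probability at most $2^{-k}/M$. Then all but a fraction $2^{-k}$
of the strings of random bits, including those used by $T$, give the right
answer for all $M$ seeds. Fix such a string. The encoder runs the algorithm,
within its time bound, on the first $N$ letters of a word. If the seed it
obtains reproduces the whole word, it writes 0 followed by the seed. Otherwise
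it writes 1 followed by the word. This is the code required in ii).

\medskip
\textit{Proof} of Theorem 3. Suppose that a polynomial-time test has mean
advantage at least $2\varepsilon$ for infinitely many $\lambda$, where
$1/\varepsilon$ is a polynomial in $\lambda$. (If the advantage is negative, we
reverse the test.) Then its advantage is at least $\varepsilon$ with probability
at least $\varepsilon$ over the parameters. For such parameters Theorem 1 i)
finds, with probability at least $2/3$, a nonzero relation of length at most
$W\le2^b\lambda^C$, for some constant $C$. This proves i).

For ii), by i) it suffices to convert a nonzero relation $v$ with
$\|v\|\le\beta=2^b\lambda^C$ into a pair forbidden by the Assumption. Since $q$
grows faster than any polynomial in $d$, we have $\beta\le q/8$ for large $d$.
Put $k=\ell d$ and write $v=v'+z^kv''$, where $\deg v'<k$ and $\deg v''<k-d$.
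Let $F=v'+gv''$, a polynomial of degree less than $k$. As
$q^k\equiv g(q)\pmod M$, the number $F(q)$ is divisible by $M$. But
$$|F(q)|<2\beta q^{k-1}+q^d\cdot2\beta q^{k-d-1}\le q^k/2<M .$$
Hence $F(q)=0$, and $F=(z-q)h$ with $h\in\Z[z]$. We have $v''\ne0$, since
otherwise the lowest nonzero coefficient of $v=F$ would be divisible by $q$.
From $F_i=h_{i-1}-qh_i$ we obtain
$$\|h\|_\infty\le\|F\|_\infty/(q-1)\le(d+1)\beta .$$
So the nonzero pair $(v'-zh,\,v'')$ has coefficients at most $(d+2)\beta$ in
absolute value, and
$$(v'-zh)+gv''=-qh\equiv0\pmod q .$$

Divide both members of the pair by the largest power of $z^d+1$ that divides
both in $\Z[z]$. The congruence is preserved, because $z^d+1$ is monic. Then
reduce modulo $z^d+1$. The result $(s_0,s_1)$ is nonzero and satisfies
$s_0+gs_1\equiv0\pmod q$. There are at most $\ell-2$ divisions. In each of them,
and in the final reduction, every new coefficient is a signed sum of at most
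$\ell$ old ones. So for large $d$ the coefficients of $s_0,s_1$ are bounded by
$\ell^\ell(d+2)\beta\le q^{1-1/(2\ell)}$, as required.

Finally, the output is determined by $g$, $X_0$, $q$, $d$ and $\ell$. Its
complexity is therefore at most $(\ell+1+o(1))\,d\log q$, whereas
$nb=((2\ell-1)(1-1/\ell)-o(1))\,d\log q$. The ratio of the two leading
coefficients tends to $1/2$ as $\ell$ grows. The theorem is proven.

\end{document}
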